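# A short proof of consistency of pseudolikelihood estimation for fully visible Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum pseudolikelihood is known to be consistent for fully visible Boltzmann machines. The usual proofs first locate the maximum of the infinite-sample objective, and then need a second argument to show that the sample maxima converge to it. We show that the second argument can be dropped. The inequality $e^u\ge 1+u$, applied directly to the sample, excludes all parameters far from the true ones at once. This gives existence and almost sure convergence of the estimator on the whole, unbounded parameter space.

## 1 Introduction

A fully visible Boltzmann machine (Ackley et al., 1985) assigns to a state $\mathbf{x}\in\{-1,+1\}^n$ the probability

$$P(\mathbf{x};\boldsymbol\theta)=\frac{1}{Z(\boldsymbol\theta)}\exp\Big(\frac12\mathbf{x}^\top\mathbf{M}\mathbf{x}+\mathbf{b}^\top\mathbf{x}\Big).\tag{1}$$

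The parameter $\boldsymbol\theta=(\mathbf{M},\mathbf{b})$ ranges over the linear space in which $\mathbf{M}$ is symmetric with zero diagonal and $\mathbf{b}\in\mathbb{R}^n$ is arbitrary. The constant $Z$ is a sum of $2^n$ terms, which makes the likelihood expensive to compute. Pseudolikelihood (Besag, 1975) avoids $Z$ by using conditional probabilities only.

Hyvärinen (2006, Theorem 1) showed that the resulting estimator is globally consistent, by computing the gradient and Hessian of the infinite-sample objective under a nondegeneracy assumption. Later proofs use the Kullback-Leibler divergence instead. They reach the estimator itself through uniform convergence on a compact parameter set (Mozeika et al., 2014) or through convergent subsequences (Nguyen, 2017).

Here we obtain consistency from one inequality that holds for every finite sample. No nondegeneracy assumption is made, and the only probabilistic result used is the strong law of large numbers for the frequency of a state.

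## 2 Pseudolikelihood of the sample

Write $\mathbf{x}^{\notin i}$ for the variables other than $x_i$. The part of the exponent in (1) that involves $x_i$ is $x_ih_i$, where $h_i=b_i+\sum_{j\ne i}m_{ij}x_j$ does not depend on $x_i$. The conditional log-probabilities are therefore

$$C_i(\mathbf{x};\boldsymbol\theta)=\log P(x_i\mid\mathbf{x}^{\notin i};\boldsymbol\theta)=x_ih_i-\log(2\cosh h_i).\tag{2}$$

Let $\mathbf{x}(1),\mathbf{x}(2),\ldots$ be independent observations from $\tilde P=P(\cdot\,;\tilde{\boldsymbol\theta})$, and note that every state has positive probability. Let $\hat P(\mathbf{x})$ be the relative frequency of $\mathbf{x}$ among the first $T$ observations. We denote expectations under $\tilde P$ and $\hat P$ by $E$ and $\hat E$. The estimator maximizes

$$J_{PL}(\boldsymbol\theta)=\sum_{i=1}^n\hat E\{C_i(\mathbf{x};\boldsymbol\theta)\},\tag{3}$$

and may be given any value on samples for which there is no maximum.

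## 3 Consistency proof

We compare a candidate $\boldsymbol\theta$ with the true value through the log-ratios

$$D_i(\mathbf{x})=C_i(\mathbf{x};\boldsymbol\theta)-C_i(\mathbf{x};\tilde{\boldsymbol\theta}).$$

These control the error in the parameters. Let $\|\cdot\|$ denote the largest absolute value of an entry.

**Proposition 1** *For every $\boldsymbol\theta$, we have $\|\boldsymbol\theta-\tilde{\boldsymbol\theta}\|\le\max_{i,\mathbf{x}}|D_i(\mathbf{x})|$.*

*Proof:* Multiply (2) by $x_i$, or by $x_ix_j$ with $j\neq i$, and average uniformly over all states. The logarithmic term becomes odd in $x_i$ and cancels, while the first term leaves $b_i$, or $m_{ij}$. Hence $b_i-\tilde b_i$ and $m_{ij}-\tilde m_{ij}$ are averages of numbers $\pm D_i(\mathbf{x})$. ∎

Next we bound the log-ratios of any candidate that fits the sample at least as well as the true value. Put

$$\varphi(u)=e^u-1-u,\qquad \rho_T=\max_{\mathbf{x}}\frac{\hat P(\mathbf{x})}{\tilde P(\mathbf{x})}.$$

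The function $\varphi$ vanishes at zero and increases strictly as $u$ moves away from zero in either direction.

**Proposition 2** *If $J_{PL}(\boldsymbol\theta)\ge J_{PL}(\tilde{\boldsymbol\theta})$, then*

$$\sum_{i=1}^n\hat E\{\varphi(D_i)\}\le n(\rho_T-1).\tag{4}$$

*Proof:* Since $\hat P\le\rho_T\tilde P$, and conditional probabilities sum to one,

$$\hat E\{e^{D_i}\}\le\rho_T\,E\{e^{D_i}\}=\rho_T\sum_{\mathbf{x}}\tilde P(\mathbf{x}^{\notin i})\,P(x_i\mid\mathbf{x}^{\notin i};\boldsymbol\theta)=\rho_T.\tag{5}$$

Sum over $i$ and subtract $\sum_i\hat E\{1+D_i\}=n+J_{PL}(\boldsymbol\theta)-J_{PL}(\tilde{\boldsymbol\theta})$, which is at least $n$. ∎

The right-hand side of (4) does not involve $\boldsymbol\theta$, and this is what yields the theorem.

**Theorem 1** *For any $\tilde{\boldsymbol\theta}$, the following holds with probability one. For all large $T$, the function $J_{PL}$ has a global maximizer, and the maximizers converge to $\tilde{\boldsymbol\theta}$ as $T\to\infty$. Moreover, for all large $T$ the maximizer is unique, and $J_{PL}$ has no other stationary point.*

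*Proof:* With probability one, $\hat P(\mathbf{x})\to\tilde P(\mathbf{x})>0$ for each of the finitely many states, and hence $\rho_T\to1$. Fix such a sequence of observations and any $\varepsilon>0$. For all large $T$,

$$n(\rho_T-1)<\min\{\varphi(\varepsilon),\varphi(-\varepsilon)\}\,\min_{\mathbf{x}}\hat P(\mathbf{x}).\tag{6}$$

Take any $\boldsymbol\theta$ in the set $S_T=\{\boldsymbol\theta:J_{PL}(\boldsymbol\theta)\ge J_{PL}(\tilde{\boldsymbol\theta})\}$. The left-hand side of (4) is a sum of nonnegative terms $\hat P(\mathbf{x})\varphi(D_i(\mathbf{x}))$, so (6) forces $|D_i(\mathbf{x})|<\varepsilon$ for all $i$ and $\mathbf{x}$. By Proposition 1, all of $S_T$ lies within $\varepsilon$ of $\tilde{\boldsymbol\theta}$. This set is also closed and contains $\tilde{\boldsymbol\theta}$, so the continuous function $J_{PL}$ attains a maximum on it. By the definition of $S_T$, that maximum is global and every global maximizer belongs to $S_T$. This proves existence and convergence.

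For the last assertion, note that $\log\cosh$ is strictly convex, each $h_i$ is linear in $\boldsymbol\theta$, and distinct parameters give different values to some $h_i$ at some state. Once all $\hat P(\mathbf{x})$ are positive, (2) and (3) show that $J_{PL}$ is strictly concave, so it has at most one stationary point. ∎

Thus the consistency is global in both senses of the word: the parameter space is unrestricted, and there are eventually no spurious local maxima. The infinite-sample statement in (Hyvärinen, 2006) is the special case $\hat P=\tilde P$. There the right-hand side of (4) is zero, so the two propositions show that $\tilde{\boldsymbol\theta}$ is the only maximizer.

## 4 Connection to earlier proofs

The proof in (Hyvärinen, 2006) shows that the limiting gradient vanishes at $\tilde{\boldsymbol\theta}$, shows that the limiting Hessian is negative definite under the assumption numbered (14) there, and then deals with the constraints on $\mathbf{M}$. The passage from the limiting objective to the sample maximizers is left implicit. Section 3 includes this passage and needs neither the gradient nor the Hessian.

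The shortest complete route previously known to us has two stages. The first writes the deficit of the limiting objective as a sum of Kullback-Leibler divergences, and uses identifiability to conclude that $\tilde{\boldsymbol\theta}$ is its only maximizer. The second is a consistency theorem for extremum estimators. Mozeika et al. (2014) proceed in this way for compact parameter sets, and the distributions summed in (5) already appear in their work. For the unbounded space, one can use the version for concave objectives (Newey and McFadden, 1994, Theorem 2.7). To prove that version, one finds a positive gap on a sphere around $\tilde{\boldsymbol\theta}$ by compactness, transfers the gap to the sample by uniform convergence, and extends it beyond the sphere by concavity.

Our two propositions amount to the first stage alone. Proposition 1 is identifiability (compare Nguyen and Wood, 2014, Lemma 1), obtained by the usual formula for Walsh-Fourier coefficients. Proposition 2 is the textbook proof that the Kullback-Leibler divergence is nonnegative, with the single insertion $\hat P\le\rho_T\tilde P$. This insertion replaces the second stage. It works because $e^{D_i}$ is positive and has mean one however large $\boldsymbol\theta$ is. Compactness is then needed only to say that a maximum is attained, and concavity only for the supplementary assertion on uniqueness.

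The closest result on pseudolikelihood that avoids a compact parameter set and concavity is that of Nguyen (2017), which covers general discrete models. It presupposes a maximizer and proves convergence of the fitted conditional probabilities, using vaguely convergent subsequences, Fatou's lemma and the log-sum inequality. Convergence of the parameters takes a further step, as Remark 2 of that paper explains.

The general idea of working with the sample directly is classical for ordinary likelihood. Rao (1973, Section 5e) applies the information inequality to observed multinomial frequencies, and van de Geer (2000) systematically derives "basic inequalities" from the fact that the estimator scores at least as well as the truth. Inequality (4) is of this kind. Our contribution is the particular form (4)–(5) and the resulting short proof.

## 5 Conclusion

Consistency of pseudolikelihood for the fully visible Boltzmann machine follows from two facts: the conditional likelihood ratios have mean one, and the parameter errors are signed averages of their logarithms. Independence was used only to obtain $\hat P\to\tilde P$. The theorem therefore also holds for data from an irreducible Markov chain with stationary distribution $\tilde P$, such as a Gibbs sampler.

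We kept the dimension fixed, as in the original theorem. Condition (6) requires every state to have been observed, so it does not give useful sample sizes for large $n$. Such bounds need finer arguments; see, for example, Wu et al. (2019) on norm-constrained conditional likelihood estimators.
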